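\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Ad}{Ad}

\title{A Logarithmic Law for Linearly Solvable Approximations\\ of Driftless Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

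\begin{document}
\maketitle

\begin{abstract}
Adding noise of intensity $\lambda$ to the inputs of a deterministic control problem with quadratic control cost allows its Hamilton--Jacobi--Bellman equation to be linearized. This paper studies the error that the noise causes in the optimal cost. We consider smooth driftless systems whose Lie brackets of length at most $s$ span the state space, with Stratonovich noise, a strictly positive running cost, and a target ball of radius $\lambda^s$. Let $\theta_s$ be the supremum of the exponents $\theta$ for which all such problems have error $O(\lambda^\theta)$ on sublevel sets well inside the domain. We prove that
\[
\kappa\log s\le 1/\theta_s\le\kappa\log s+5\qquad(s\ge3),
\]
where $\kappa=0.3733\ldots$ is the smaller root of $\kappa\log(2e/\kappa)=1$. No normality or smoothness of the optimal trajectories is assumed. The slow examples have two inputs and quadratic coefficients, and they also limit the accuracy of sum of squares certificates. The same law governs the excess in the Varadhan--L\'eandre formula for hypoelliptic heat kernels. A last example shows that the approximation can fail to converge when a drift is present.
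\end{abstract}

\section{Introduction}\label{sec:intro}

The value function of an optimal control problem supplies both a feedback law and a certificate of its performance. It is hard to compute because the Hamilton--Jacobi--Bellman (HJB) equation is nonlinear. When noise enters through the inputs in proportion to the control authority, a logarithmic change of variables makes the equation linear \cite{Fleming78,Kappen,Todorov}. Such problems are called \emph{linearly solvable}. Leong, Horowitz and Burdick \cite{LHB} used this structure to compute stochastic control Lyapunov functions by sum of squares (SOS) programming.

To treat a deterministic system, \cite[Sec.~5]{LHB} proposes to add a small artificial noise and solve the resulting linear problem. The error bounds of \cite{LHB} are measured against the noisy optimum, so they leave open how much performance the noise gives away. The question is of particular interest for nonholonomic systems. These typically admit no continuous stabilizing feedback \cite{Brockett}, whereas the linearly solvable feedback is smooth away from the target.

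For Lipschitz solutions, the classical rate in the vanishing viscosity limit is $\sqrt\lambda$ \cite{Fleming64}. Chaintron and Daudin \cite{CD} and Cirant and Goffi \cite{CG} improved it to $\lambda\log(1/\lambda)$ for quadratic and uniformly convex Hamiltonians; see also \cite{Qi}. A nonholonomic system has a degenerate Hamiltonian, and its value function is in general only H\"older continuous with exponent $1/s$, where $s$ is the length of the Lie brackets needed for controllability. The closest results for such systems concern the heat kernel. L\'eandre \cite{Leandre} proved that $-t\log p_t\to d^2/2$, without a rate, and a zero-noise limit for Schr\"odinger bridges is obtained in \cite{AEG}. When all minimizers are strongly normal, the remainder is $O(t\log(1/t))$ \cite{BenArous,BBN,NS}. The case of abnormal minimizers is left aside in those works and is singled out as a difficult problem in \cite{BBN}.

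This paper treats smooth driftless systems that satisfy the rank condition, whatever their minimizers may be. The running cost is strictly positive, the target is a ball of radius $\lambda^s$, and the initial state ranges over a sublevel set well inside the domain (Assumption~\ref{ass:main}). We prove that the noisy and deterministic values satisfy
\[
-C\lambda\log(1/\lambda)\le V^\lambda-V^0\le C\lambda^{1/(4+\kappa\log(2s-1))},
\]
where $\kappa=0.3733\ldots$ is the root in $(0,1)$ of
\begin{equation}\label{eq:kappa}
\kappa\log(2e/\kappa)=1.
\end{equation}
For each $s\ge3$ we also give a system whose error is at least $c\lambda^{1/(\kappa\log s+4/5)}$. The reciprocal of the best exponent is therefore $\kappa\log s+O(1)$. On one hand, no fixed power of $\lambda$ bounds the error for all polynomial systems. On the other hand, the exponent is far larger than the order $1/s$ that H\"older continuity suggests.

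The upper bound comes from repairing the errors caused by noise one bracket length at a time, each on its own time scale. Inserting short paths to correct an endpoint layer by layer is a known device in sub-Riemannian geometry \cite{LM,HL}. Canceling the part of an error that is linear in a perturbation is the idea behind the splitting methods of McLachlan \cite{McL}. We combine the two, so that repairing brackets of length $k$ disturbs only brackets of length at least $2k$. The examples show that this disturbance cannot be avoided. They are built from integrals of squares, the classical obstruction to local controllability \cite{Sussmann}. The number $\kappa$ is also known as the saturation level constant of random binary search trees \cite{Devroye}, although no result about trees is used.

Section~\ref{sec:background} states the problem and collects the known results that we need. Section~\ref{sec:correction} contains the correction scheme, and Section~\ref{sec:analysis} derives the error bounds. Section~\ref{sec:examples} gives the matching examples and the consequences for heat kernels and SOS certificates. Section~\ref{sec:conclusion} lists what remains open.

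\section{Background}\label{sec:background}

\subsection{Notation}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the problem data, including $s$, but not on $\lambda$. Every statement involving $\lambda$ is made for sufficiently small $\lambda>0$. Vector fields act on functions as derivations. For a word $I=(i_1,\dots,i_k)$ we write $g_I=g_{i_1}\cdots g_{i_k}$.

\subsection{The Linearly Solvable Approximation}

Consider the driftless system
\begin{equation}\label{eq:system}
\dot x=G(x)u=\sum_{i=1}^m u_i\,g_i(x)
\end{equation}
on a bounded connected open set $\Omega\subset\R^n$ that contains the origin. Its value function is
\[
V^0(x)=\inf\Big\{\int_0^T \big(q(x_t)+\tfrac12|u_t|^2\big)\,dt\ :\ T\ge0,\ x_0=x,\ x_T=0,\ x_t\in\Omega\Big\}.
\]
A constant positive definite control penalty can be absorbed into $G$.

\begin{assumption}\label{ass:main}
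The fields $g_i$ and the function $q$ are smooth near $\overline\Omega$, and $q>0$ on $\overline\Omega$. The Lie brackets of the $g_i$ of length at most $s$ span $\R^n$ at every point of $\Omega$. A number $\bar v>0$ is given for which $\{V^0\le2\bar v\}$ is a compact subset of $\Omega$. We put $K=\{V^0\le\bar v\}$.
\end{assumption}

When convenient, the fields are cut off outside a neighborhood of $\overline\Omega$. The control distance $d(x,y)$ is the infimum of $\int|u|\,dt$ over trajectories in $\Omega$ from $x$ to $y$, and $B(x,r)$ denotes its balls. Since $q+\frac12|u|^2\ge\sqrt{2q}\,|u|$, with equality when $|u|=\sqrt{2q}$, the function $V^0$ is the control distance to the origin for the fields $g_i/\sqrt{2q}$. By compactness, each $x\in K$ has an optimal trajectory. It stays in $K$, and its duration and control are bounded uniformly in $x$. Moreover $|G^T\nabla V^0|\le\sqrt{2q}$ in the sense of distributions \cite{GN}.

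The approximation replaces $u\,dt$ by $u\,dt+\sqrt\lambda\circ dW$ and the origin by the target $\cT_\lambda=\{|x|\le\lambda^s\}$. Leaving $\Omega$ has infinite cost. We use Stratonovich noise because it respects the kinematic constraints. In It\^o form this is a system of the type in \cite{LHB}, with drift $\frac\lambda2\sum_i(Dg_i)g_i$, and it satisfies their matching condition. Let
\[
dX=\sqrt\lambda\,G(X)\circ dW,\qquad \cL=\tfrac12\sum_i g_i^2,
\]
and let $\mathsf T$ be the exit time of $X$ from $\Omega\setminus\cT_\lambda$. The desirability and the value are
\begin{equation}\label{eq:psi}
\Psi^\lambda(x)=\E_x\Big[\exp\Big(-\frac1\lambda\int_0^{\mathsf T}q(X_t)\,dt\Big);\ \mathsf T<\infty,\ X_{\mathsf T}\in\cT_\lambda\Big],
\qquad V^\lambda=-\lambda\log\Psi^\lambda .
\end{equation}
By H\"ormander's theorem, $\Psi^\lambda$ is smooth on $\Omega\setminus\cT_\lambda$, where it solves the linear HJB equation
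\begin{equation}\label{eq:hjb}
\lambda^2\cL\Psi^\lambda=q\Psi^\lambda .
\end{equation}
The usual interpretation \cite{Fleming78,Kappen} is that $V^\lambda$ is the expected cost of the noisy system under its optimal feedback $u=-G^T\nabla V^\lambda$. The proofs use only \eqref{eq:psi} and \eqref{eq:hjb}.

\begin{definition}\label{def:theta}
The exponent $\theta_s$ is the supremum of all $\theta$ such that $\sup_K|V^\lambda-V^0|=O(\lambda^\theta)$ for every problem satisfying Assumption~\ref{ass:main} with this $s$ and any $n$ and $m$.
\end{definition}

\subsection{Local Estimates for Hypoelliptic Diffusions}

Let $p_t$ be the transition density of the diffusion with generator $\cL$, killed on $\partial\Omega$. The following facts are standard \cite{NSW,JSC,KS,SC}. They hold uniformly for $x,y$ in a compact subset of $\Omega$ and for small $r$.
\begin{itemize}
\item[(H1)] $c|x-y|\le d(x,y)\le C|x-y|^{1/s}$.
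\item[(H2)] If $d(x,y)\le3r$, then $p_{r^2}(x,y)\ge c$. With probability at least $c$, the $\cL$-diffusion started at $x$ stays in $B(x,Cr)$ up to time $r^2$ and ends in $B(y,r)$.
\item[(H3)] If $\Psi\ge0$ and $\cL\Psi\ge0$ on $B(x,r)$, then $\Psi(x)^2\le C|B(x,r)|^{-1}\int_{B(x,r)}\Psi^2$.
\item[(H4)] If the $g_i$ are divergence free, $t\ge 4r^2$ and $d(y,y')\le r$, then $p_t(x,y)\le Cp_{t+r^2}(x,y')$.
\end{itemize}
The usual chaining argument gives the price of a short move.

\begin{lemma}\label{lem:short}
Fix $A\ge1$ and a compact subset of $\Omega$ containing $x$ and $y$. Let $\tau\ge\lambda$ be small and let $d(x,y)\le A\tau$. With probability at least $\lambda^Ce^{-C\tau/\lambda}$, the process $X$ started at $x$ stays in $B(x,C\tau)$ on $[0,\tau]$ and satisfies $d(X_\tau,y)\le\lambda^{s+2}$.
\end{lemma}

\begin{proof}
Time $\tau$ for $X$ is time $\lambda\tau$ for the $\cL$-diffusion. Let $n_1=\lceil2A^2\tau/\lambda\rceil$ and $n_2=\lceil(s+2)\log_2(1/\lambda)\rceil$. Define $r$ by $r^2(n_1+\sum_{j=1}^{n_2}4^{-j})=\lambda\tau$, so that $A\tau/n_1\le r\le\lambda$. Apply (H2) with radius $r$ to $n_1$ equally spaced points of a shortest path from $x$ to $y$. Then apply it at $y$ with radii $r/2,\dots,r/2^{n_2}$. The Markov property gives the lower bound $c^{n_1+n_2}$.
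\end{proof}

We also use F\"ollmer's description of conditioned Brownian motion \cite{Follmer}. Let $\cE$ be an event of positive probability determined by $W$ on $[0,T]$, and let $\QQ=\PP(\,\cdot\mid\cE)$. Then there are an adapted process $v$ and a $\QQ$-Brownian motion $\beta$ with
\begin{equation}\label{eq:follmer}
\sqrt\lambda\,dW=v\,dt+\sqrt\lambda\,d\beta,\qquad \E_\QQ\int_0^T|v|^2dt=-2\lambda\log\PP(\cE).
\end{equation}
Stochastic integrals and quadratic variations defined under $\PP$ keep their values under $\QQ$.

\subsection{Signatures}

The \emph{signature} of a path in $\R^m$ is the list $\Gamma=(\Gamma^I)_{|I|\le s}$ of its iterated integrals, viewed in the truncated tensor algebra; see \cite[Ch.~7]{FV}. Concatenation of paths corresponds to multiplication. Signatures form the free nilpotent group $\GG=\exp\g$, whose Lie algebra $\g=\g_1\oplus\dots\oplus\g_s$ is graded by bracket length. We write $\xi^{(k)}$ for the component of $\xi$ in $\g_k$ and $\g_{\ge j}=\bigoplus_{k\ge j}\g_k$. The symbol $|\cdot|$ denotes a fixed submultiplicative norm on tensors.

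Let $\|\Gamma\|$ be the least length of a path with signature $\Gamma$. It is subadditive, and it scales by $r$ under the dilation that multiplies $\g_k$ by $r^k$. In particular $\|e^\xi\|\le C|\xi|^{1/k}$ for $\xi\in\g_k$. If $\xi_i\in\g_{\ge j}$ and $\sigma=\sum_i|\xi_i|$ is bounded, then
\begin{equation}\label{eq:bch}
\prod_ie^{\xi_i}=\exp\Big(\sum_i\xi_i+\rho\Big),\qquad \rho\in\g_{\ge2j},\quad|\rho|\le C\sigma^2 .
\end{equation}
The constant does not depend on the number of factors, as one sees by expanding in the tensor algebra.

The Stratonovich signature $S_t$ of $\sqrt\lambda W$ on $[0,t]$ has independent stationary increments. It is the process $X$ for the left-invariant fields generating $\GG$, whose control distance is $d(\Gamma,\Gamma')=\|\Gamma^{-1}\Gamma'\|$. Lemma~\ref{lem:short} therefore applies to $S$.

\section{Correction of a Perturbed Path}\label{sec:correction}

This section is deterministic. A path is cut into $N$ pieces, and the signature of each piece is perturbed by a relative amount $\eps$. We restore the signature of the whole path by inserting detours that add a fraction $O(\eps)$ to its length. The point is that $N$ only needs to be about $\eps^{-1-\kappa\log(2s)}$.

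The constant $\kappa$ enters through the inequality
\begin{equation}\label{eq:tangent}
\kappa\log(1/x)\ge1-2x\qquad(x>0).
\end{equation}
Indeed, $2x-\kappa\log x$ is smallest at $x=\kappa/2$, where it equals $1$ by \eqref{eq:kappa}.

\begin{theorem}\label{thm:correction}
Let $A\ge1$, $h>0$, $0<\eps<1$ and $N=\lceil\eps^{-1-\kappa\log(2s-1)}\rceil$. For $1\le i\le N$, let $\Gamma_i\in\GG$ and $\Theta_i=\Gamma_ie^{\xi_i}$, where
\[
\|\Gamma_i\|\le Ah,\qquad|\xi_i^{(k)}|\le A\eps h^k\quad(1\le k\le s).
\]
Then there are $\zeta_1,\dots,\zeta_N\in\GG$ such that
\[
\Theta_1\zeta_1\Theta_2\zeta_2\cdots\Theta_N\zeta_N=\Gamma_1\Gamma_2\cdots\Gamma_N,\qquad\sum_i\|\zeta_i\|\le C\eps Nh .
\]
The constant depends only on $A$, $m$ and $s$.
\end{theorem}

\begin{proof}
\emph{Scales.} For $1\le j\le s$, put $N_j=\lceil\eps^{-1-\kappa\log(2j-1)}\rceil$ and
\[
|\xi|_j=\sum_k(N_jh)^{-k}|\xi^{(k)}| .
\]
For $1\le k<j$, inequality \eqref{eq:tangent} with $x=(2k-1)/(2j-2)$ gives $(j-1)\kappa\log\frac{2j-1}{2k-1}\ge j-2k$. Together with $N_j\ge1/\eps$, this yields
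\begin{equation}\label{eq:scales}
\eps N_j^{1-j}\le\eps^j,\qquad\eps^{2k}(N_k/N_j)^{j-1}\le C\eps^j\quad(1\le k<j).
\end{equation}

\emph{Blocks.} We construct nested partitions $\cP_s,\dots,\cP_1,\cP_0$ of $\{1,\dots,N\}$ into intervals, called blocks, from the coarsest to the finest. The partition $\cP_s$ has one block and $\cP_0$ consists of singletons.

Suppose that $\cP_j$ is given, with $j\ge1$, and let $I\in\cP_j$. For $i\in I$, let $\gamma_i$ be the product of the $\Gamma_{i'}$ with $i'\in I$ and $i'\le i$. Consider the vectors $\Ad(\gamma_i)e$, where $i\in I$ and $e$ runs over a fixed basis of $\g_j$. Choose among them a basis of their span whose determinant has the largest absolute value. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis; this is Auerbach's argument. Call the indices $i$ that occur in the basis \emph{marked}. There are at most $\dim\g$ of them. Consequently, for any $\xi_i'\in\g_j$, $i\in I$, there are $\eta_i\in\g_j$, zero unless $i$ is marked, such that
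\begin{equation}\label{eq:cancel}
\sum_{i\in I}\Ad(\gamma_i)(\xi_i'+\eta_i)=0,\qquad\sum_{i\in I}|\eta_i|_j\le C\sum_{i\in I}|\xi_i'|_j .
\end{equation}
The first identity holds in all of $\g$, and not only in the layer $\g_j$.

If $j\ge2$, obtain $\cP_{j-1}$ by cutting each $I\in\cP_j$ after every marked index and after every $N_{j-1}$-th index. A block of $\cP_j$ then has at most $N_j$ indices, and for $1\le k<j$ it contains at most $CN_j/N_k$ blocks of $\cP_k$. Each index marked for $\cP_j$ ends a block of $\cP_{j-1}$.

\emph{Stages.} Start with $\zeta_i=1$. We update $\zeta_i$ and $\xi_i$ in stages $j=1,\dots,s$, keeping $\Theta_i$ fixed. After stage $j$ we will have $\xi_i\in\g_{\ge j+1}$ and
\begin{equation}\label{eq:invariant}
\prod_{i\in I}\Theta_i\zeta_i=\prod_{i\in I}\Gamma_ie^{\xi_i}\qquad(I\in\cP_j).
\end{equation}
Stage $j$ will change the $\xi_i$ in only two ways. It deletes their components in $\g_j$, and at the last index of each $I\in\cP_j$ it adds a vector $\rho_I\in\g_{\ge2j}$ with $|\rho_I|_j\le C\eps^{2j}$. For $j=0$, identity \eqref{eq:invariant} is the hypothesis.

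Assume that the stages before $j$ are complete, and let $I\in\cP_j$. Each current $\xi_i$ is the projection onto $\g_{\ge j}$ of the sum of its initial value and the vectors added at $i$ so far. For $k<j$ and $\xi\in\g_{\ge j}$ we have $|\xi|_j\le(N_k/N_j)^j|\xi|_k$. Counting blocks and using \eqref{eq:scales}, we obtain
\[
\sum_{i\in I}|\xi_i|_j\le C\eps N_j^{1-j}+C\sum_{1\le k<j}\eps^{2k}(N_k/N_j)^{j-1}\le C\eps^j .
\]
Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'\in\g_j$ and $\xi_i''\in\g_{\ge j+1}$. Choose $\eta_i$ by \eqref{eq:cancel} and replace $\zeta_i$ by $\zeta_ie^{\eta_i}$. The new factors lie between blocks of $\cP_{j-1}$. Hence \eqref{eq:invariant} for stage $j-1$ shows that $\prod_{i\in I}\Theta_i\zeta_i$ now equals
\[
\prod_{i\in I}\Gamma_ie^{\xi_i}e^{\eta_i}
=\Big(\prod_{i\in I}e^{\Ad(\gamma_i)\xi_i}e^{\Ad(\gamma_i)\eta_i}\Big)\gamma_{\max I}.
\]
After dilation by $(N_jh)^{-1}$, the $\gamma_i$ lie in a fixed compact set. By \eqref{eq:bch} and \eqref{eq:cancel}, this product and the product $\prod_{i\in I}\Gamma_ie^{\xi_i''}$ each have the form
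\[
\exp\Big(\sum_{i\in I}\Ad(\gamma_i)\xi_i''+\rho\Big)\gamma_{\max I},\qquad\rho\in\g_{\ge2j},\quad|\rho|_j\le C\eps^{2j}.
\]
They therefore differ by a right factor $e^{\rho'}$, where $\rho'$ satisfies the same conditions as $\rho$. Using \eqref{eq:bch} once more, merge this factor with the last $e^{\xi_i''}$. This defines $\rho_I$ and completes stage $j$.

\emph{Length.} Each inserted factor has $\|e^{\eta_i}\|\le C\eps N_jh$. Stage $j$ inserts at most $CN/N_j$ of them, so it adds length at most $C\eps Nh$. After stage $s$ all $\xi_i$ vanish, and \eqref{eq:invariant} is the required identity.
\end{proof}

\section{Analysis}\label{sec:analysis}

This section converts Theorem~\ref{thm:correction} into a lower bound on the probability of following a given trajectory, and then into bounds on $V^\lambda$. Throughout the section,
\[
\eps=(2\lambda)^{1/(4+\kappa\log(2s-1))},\qquad N=\lceil\eps^{-1-\kappa\log(2s-1)}\rceil,\qquad h=\eps/N .
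\]
These choices give $N\lambda\le\eps^3$, or equivalently $\sqrt{\lambda/h}\le\eps$.

\subsection{Tracking a Deterministic Trajectory}

On a short interval we do not prescribe the signature of the noise. We select one that the noise produces cheaply.

\begin{lemma}\label{lem:micro}
Let $u$ be measurable with $|u|\le A$ on $[0,h]$, and let $\Gamma$ be the signature of $\int u\,dt$. There is a deterministic $\xi\in\g$ with $|\xi^{(k)}|\le C\eps h^k$ for all $k$, such that
\[
\PP\big(d(S_h,\Gamma e^\xi)\le\lambda^{s+2}\big)\ge\lambda^C\exp\Big(-\frac1\lambda\Big[\frac12\int_0^h|u|^2dt+C\eps h\Big]\Big).
\]
\end{lemma}

\begin{proof}
Let $\PP^u$ be the Cameron--Martin measure under which $\sqrt\lambda W=\int u\,dt+\sqrt\lambda W'$ with $W'$ a Brownian motion. Divide time and space by $h$. The path becomes a path of speed at most $A$ on $[0,1]$ plus $\sqrt{\lambda/h}$ times a Brownian motion. Its iterated integrals differ from those of the deterministic part by $O(\eps)$ in $L^2$. Thus, with $\PP^u$-probability at least $1/2$,
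\[
S_h\in\{\Gamma e^\xi:\ |\xi^{(k)}|\le C\eps h^k\text{ for all }k\},\qquad
\Big|\sqrt\lambda\int_0^hu\cdot dW'\Big|\le C\eps h .
\]
On this event $d\PP/d\PP^u$ is at least the exponential in the statement. The displayed set is bounded, so it is covered by $\lambda^{-C}$ balls of radius $\lambda^{s+2}$ centered in it. One of these balls has the required probability.
\end{proof}

\begin{proposition}\label{prop:track}
Let $\bar x:[0,T]\to K$ solve \eqref{eq:system} with a measurable control $u$, where $|u|\le A$ and $T\le A$. There is a deterministic $T'\in[T,T+C\eps]$ such that, with probability at least
\[
\exp\Big(-\frac1\lambda\Big[\frac12\int_0^T|u|^2dt+C\eps\Big]\Big),
\]
the process $X$ started at $\bar x_0$ satisfies $|X_t-\bar x_{\min(t,T)}|\le C\eps$ on $[0,T']$ and $d(X_{T'},\bar x_T)\le C\eps$. The constants depend on the trajectory only through $A$.
\end{proposition}

\begin{proof}
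Extend $u$ by zero and cut it into $\lceil T/\eps\rceil$ segments of duration $\eps$. Consider one segment, shifted to $[0,\eps]$, with signature $\Gamma$. Split it into $N$ pieces of duration $h$, with signatures $\Gamma_i$. Lemma~\ref{lem:micro} provides $\Theta_i=\Gamma_ie^{\xi_i}$. Theorem~\ref{thm:correction} then provides $\zeta_i$ with $\prod_i\Theta_i\zeta_i=\Gamma$ and $\sum_i\|\zeta_i\|\le C\eps^2$. All these elements are deterministic.

Allot time $h$ to $\Theta_i$ and time $\|\zeta_i\|+\lambda$ to $\zeta_i$. The total time $t_*$ lies in $[\eps,\eps+C\eps^2]$. Let $\cE$ be the event that each of the $2N$ consecutive increments of $S$ is within distance $\lambda^{s+2}$ of its prescribed value. By independence and Lemmas~\ref{lem:short} and~\ref{lem:micro},
\begin{equation}\label{eq:segment}
\PP(\cE)\ge\exp\Big(-\frac1\lambda\Big[\frac12\int_0^\eps|u|^2dt+C\eps^2\Big]\Big).
\end{equation}
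Here the factor $\lambda^{CN}$ has been absorbed using $N\lambda\log(1/\lambda)\le C\eps^2$. The lengths of the $2N$ factors have a bounded sum, so all partial products are bounded in the tensor norm. Telescoping gives $|S_{t_*}-\Gamma|\le CN\lambda^{s+2}\le C\eps^{s+1}$ on $\cE$.

Next we pass from signatures to states. The stochastic Taylor formula reads
\[
X_{t_*}=\sum_{|I|\le s}S^I_{t_*}\,(g_I\,\mathrm{id})(X_0)+\mathcal R .
\]
In It\^o form, $\mathcal R$ is a finite sum of iterated integrals of bounded processes, each with $a$ factors $\sqrt\lambda\,dW$ and $b$ factors $\lambda\,dt$, where $a+2b\ge s+1$. The Burkholder--Davis--Gundy inequality holds with constant $C\sqrt p$. For $2\le p\le1/(\lambda\eps)$ it gives
\[
\|\mathcal R\|_{L^p}\le C(p\lambda\eps)^{(s+1)/2},\qquad
\big\|\sup_{t\le t_*}|X_t-X_0|\big\|_{L^p}\le C(p\lambda\eps)^{1/2}.
\]
Take $p=(A^2+1)\eps/\lambda$. By Markov's inequality, outside an event of probability $2e^{-p}$ we have $|\mathcal R|\le C\eps^{s+1}$ and $\sup_{t\le t_*}|X_t-X_0|\le C\eps$. By \eqref{eq:segment}, $2e^{-p}\le\frac12\PP(\cE)$.

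Let $\Phi$ be the flow of \eqref{eq:system} over the segment. It has the same Taylor expansion with $\Gamma$ in place of $S_{t_*}$ and with remainder $O(\eps^{s+1})$. Hence, for every $X_0$, the inequalities
\[
|X_{t_*}-\Phi(X_0)|\le C\eps^{s+1},\qquad\sup_{t\le t_*}|X_t-X_0|\le C\eps
\]
hold with a probability that satisfies the bound \eqref{eq:segment}, with a larger $C$.

Concatenate the segments by the Markov property. Each flow has Lipschitz constant at most $e^{C\eps}$, so the error at the end of every segment is at most $C\eps^s$. The accumulated delay is at most $C\eps$. Multiplying the probabilities and applying (H1) at the endpoint proves the claim.
\end{proof}

\subsection{Bounds on the Value Function}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:main}, for all $x\in K$,
\[
-C\lambda\log(1/\lambda)\le V^\lambda(x)-V^0(x)\le C\lambda^{1/(4+\kappa\log(2s-1))}.
\]
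\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:track} to an optimal trajectory from $x$, and then Lemma~\ref{lem:short} with $y=0$ and $\tau=\eps$. On the resulting event, $X$ stays in $\Omega$ and reaches $\cT_\lambda$ by time $T'+\eps$. Its running cost is at most $\int_0^Tq(\bar x_t)\,dt+C\eps$. By \eqref{eq:psi}, $\Psi^\lambda(x)\ge\exp(-(V^0(x)+C\eps)/\lambda)$, which is the upper bound.

The lower bound follows Agmon's method \cite{Agmon}. Write $\Psi=\Psi^\lambda$, $\nabla_G=G^T\nabla$ and $b=(\operatorname{div}g_i)_i$. By (H1), there is $C_0$ with $V^0<C_0\lambda$ on $\cT_\lambda$. For a constant $C_1$ to be chosen, put
\[
U=\min(V^0,2\bar v-V^0),\qquad\alpha=1-C_1\lambda,\qquad\eta=(e^{\alpha U/\lambda}-e^{C_0})_+,\qquad\varphi=\eta\Psi .
\]
The function $\eta$ has compact support in $\Omega\setminus\cT_\lambda$, and $\lambda|\nabla_G\eta|\le\alpha\sqrt{2q}\,(\eta+e^{C_0})$. Multiplying \eqref{eq:hjb} by $2\eta^2\Psi$ and integrating by parts gives
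\[
\int2q\varphi^2=\lambda^2\int\big|\Psi\nabla_G\eta+\tfrac12\varphi b\big|^2-\lambda^2\int\big|\nabla_G\varphi+\tfrac12\varphi b\big|^2 .
\]
Since $0\le\Psi\le1$ and $q$ is bounded below, it follows that
\[
\|\sqrt{2q}\,\varphi\|_{L^2}\le(\alpha+C\lambda)\|\sqrt{2q}\,\varphi\|_{L^2}+C,
\]
with $C$ independent of $C_1$. A large $C_1$ gives $\|\varphi\|_{L^2}\le C/\lambda$.

Let $x\in K$ satisfy $V^0(x)\ge C_2\lambda$, with $C_2$ large. Then $\eta\ge ce^{V^0(x)/\lambda}$ on $B(x,\lambda)$. This ball misses $\cT_\lambda$ and has volume at least $c\lambda^{ns}$. By (H3), $\Psi(x)\le\lambda^{-C}e^{-V^0(x)/\lambda}$. For the remaining $x$, the bound follows from $V^\lambda\ge0$.
\end{proof}

The comparison in \cite[Sec.~5]{LHB} states that the noisy value is an upper bound for the deterministic one. Its proof uses a trace inequality that requires a sign condition on the Hessian of the value function. In the present setting, Theorem~\ref{thm:upper} gives that comparison up to $O(\lambda\log(1/\lambda))$ with no such condition.

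\section{Examples and the Optimal Exponent}\label{sec:examples}

\subsection{Chains of Squares}

Fix an integer $J\ge0$, and put
\[
\nu=1-\kappa,\qquad k_0=1,\qquad s_j=2k_j+1,\qquad k_{j+1}=\lceil s_j/\kappa\rceil .
\]
The state consists of a coordinate $z$ and coordinates $w_k$, where $k=1$, or $s_j\le k\le k_{j+1}$ for some $j<J$, or $k=s_J$. Write $F_j=w_{k_j}$. The dynamics are
\begin{equation}\label{eq:chain}
\dot z=u_1,\qquad\dot w_1=u_2,\qquad\dot w_k=P_k(w)\,u_1\quad(k>1),\qquad
P_k=\begin{cases}F_j^2&\text{if }k=s_j,\\ w_{k-1}&\text{otherwise.}\end{cases}
\end{equation}
Thus $F_{j+1}$ is obtained by integrating $F_j^2$ repeatedly with respect to $z$. If $z$ has weight $1$ and $w_k$ has weight $k$, then $P_k$ has weight $k-1$, and $g_1$ and $g_2$ lower weights by one.

We have $g_2=\partial_{w_1}$ and $[\partial_{F_j},[\partial_{F_j},g_1]]=2\partial_{w_{s_j}}$. If $P_k=w_{k-1}$, then $[\partial_{w_{k-1}},g_1]=\partial_{w_k}$. By induction, $\partial_{w_k}$ is a multiple of a bracket of length $k$, so the rank condition holds with any $s\ge s_J$. Integrating \eqref{eq:chain} shows that $|z|\le r$ and $|w_k|\le r^k$ on $B(0,r)$.

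Take $q=1/2$, $\bar v=1$ and a large Euclidean ball for $\Omega$. Then Assumption~\ref{ass:main} holds. Let $x_*$ be the point $z=-1$, $w=0$. The segment of the $z$-axis is optimal, and $V^0(x_*)=d(x_*,0)=1$.

The triangular system \eqref{eq:chain} has global solutions, so no cutoff is used in this section. Start $X$ at $x_*$ and define $\PP^+$ by
\begin{equation}\label{eq:girsanov}
\frac{d\PP^+}{d\PP}\Big|_{[0,t]}=\exp\Big(\frac{z_t+1}\lambda-\frac t{2\lambda}\Big).
\end{equation}
Under $\PP^+$, the coordinate $z$ has unit drift. The last coordinate tends to increase, and the next proposition bounds the probability that it fails to do so.

\begin{proposition}\label{prop:chain}
Let $\vartheta=1/(2+J\nu)$, and let $\cE$ be the event that $w_{s_J}(t)\le\lambda^{s_J}$ for some $t\in[\frac12,2]$. Then $\PP^+(\cE)\le\exp(-c\lambda^{\vartheta-1})$.
\end{proposition}

\begin{proof}
In this proof $s=s_J$ and $\eps=(\delta\lambda)^\vartheta$, where $\delta\in(0,1)$ is fixed at the end. The constants do not depend on $\delta$, although the required smallness of $\lambda$ does. Suppose that $\PP^+(\cE)>e^{-\eps/\lambda}$. We show that the coordinates are then small on a nested sequence of time intervals, until $w_1$ is too small to have quadratic variation $\lambda\,dt$.

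For $0\le j\le J$, put $\ell_j=\frac12\eps^{(J-j)\nu}$ and $\tau_j=\eps\ell_j$. Then $\eps\tau_0=\delta\lambda/2$ and $\tau_{j+1}=\eps^\kappa\ell_j$. For small $\lambda$,
\begin{equation}\label{eq:relations}
\lambda\log^2(1/\lambda)\le\tau_0,\qquad\lambda\tau_{j+1}\le\tau_j^2\quad(j<J),\qquad\lambda\ell_j\le\tau_j^2\quad(j\ge1).
\end{equation}

\emph{Step 1: choice of a sample path.} Let $\QQ=\PP^+(\,\cdot\mid\cE)$. By \eqref{eq:follmer},
\[
dz=(1+v_1)\,dt+\sqrt\lambda\,d\beta_1,\qquad dw_1=v_2\,dt+\sqrt\lambda\,d\beta_2,\qquad\E_\QQ\int_0^2|v|^2dt\le2\eps .
\]
For a smooth function $H$ of the state,
\begin{equation}\label{eq:ito}
H\circ dz=H\,dt+H\,(dz-dt)+\tfrac\lambda2(g_1H)\,dt ,
\end{equation}
where the middle term is an It\^o differential.

Let $I_J=[0,\frac12]$. By pigeonhole, choose deterministic intervals $I_j=[t_j,t_j+\ell_j]$, each in the middle third of $I_{j+1}$, with $\E_\QQ\int_{I_j}|v|^2dt\le C\tau_j$. Put $I_J^*=[0,2]$, and $I_j^*=I_j$ for $j<J$. By Markov's inequality, with $\QQ$-probability at least $1/2$ we have $\int_{I_j^*}|v|^2dt\le C\tau_j$ for every $j$.

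Fix a smooth $\psi:\R\to[0,1]$ that is supported in $[0.1,0.9]$, equals $1$ on $[0.3,0.7]$, and is monotone on either side of that interval. For $j<J$, define
\[
\chi_j(z)=\psi\big((z-z_{t_j})/\ell_j\big)^{2k_j},\qquad n_j=k_{j+1}-2k_j .
\]
We will use the following finite list of adapted integrands, the last two on $I_j$ only:
\[
1,\qquad w_1,\qquad P_k(w),\qquad\chi_j(z)F_j^2,\qquad\ell_j^{n_j}\chi_j^{(n_j)}(z)F_{j+1}.
\]
Set them to zero after the first time at which $\max_k|w_k|=1$, so that they are bounded.

Write each martingale $\int H\,d\beta_i$ as a time-changed Brownian motion. By L\'evy's modulus of continuity, with probability tending to one,
\[
\Big|\int_IH\,d\beta_i\Big|^2\le\log^2(1/\lambda)\Big(\int_IH^2dt+\lambda^{2s}\Big)
\]
for all listed $H$ and all intervals $I\subset[0,2]$ simultaneously. Combine this with \eqref{eq:relations} and the Cauchy--Schwarz inequality for $\int Hv_i\,dt$. On a subset of $\cE$ of positive probability,
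\begin{equation}\label{eq:pathwise}
\Big|\int_IH\,(dz-dt)\Big|+\Big|\int_IH\,dw_1\Big|\le C\tau_j^{1/2}\Big(\int_IH^2dt+\lambda^{2s}\Big)^{1/2}
\end{equation}
for all listed $H$, all $j$ and all intervals $I\subset I_j^*$. Fix such a path. By \eqref{eq:ito}, \eqref{eq:pathwise} and induction on $k$, we have $|w_k|\le C\sqrt\eps$ up to the stopping time. The stopping time therefore does not occur in $[0,2]$.

\emph{Step 2: a large coordinate forces a large integral of $F_j^2$.} Let
\[
R_j(t)=\max_{k\le k_j}|w_k(t)|^{1/k}.
\]
We claim that there are constants $C_1,c_1>0$ with the following property. Suppose that $R=R_j(t^\circ)\ge C_1\tau_j$, and that the interval between $t^\circ$ and $t^\circ\pm R$ lies in $I_j^*$ for one choice of sign. Let $\Delta$ be the half of this interval farther from $t^\circ$. Then
\begin{equation}\label{eq:observe}
\int_\Delta F_j^2\,dt\ge c_1R^{2k_j+1},\qquad0\le\pm(z_t-z_{t^\circ})\le2R\quad(t\in\Delta).
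\end{equation}

The second assertion follows from \eqref{eq:pathwise} with $H=1$. For the first, consider on $[0,1]$ the differential equation $y_1'=0$, $y_k'=\pm P_k(y)$, $1<k\le k_j$, with $\max_k|y_k(0)|=1$. If $y_{k_j}$ vanished on $[\frac12,1]$, then successive differentiation would show that all $y_k$ vanish there, contradicting uniqueness. By compactness, these solutions satisfy $\int_{1/2}^1y_{k_j}^2\ge2c_1$ and $|y|\le\Lambda-1$ for some constants $c_1,\Lambda$.

Now put $\hat w_k(\sigma)=R^{-k}w_k(t^\circ\pm R\sigma)$. Recall that $P_k$ has weight $k-1$, that $g_1P_k$ has weight $k-2$, and that $\lambda\le\tau_j\le R\le1$. As long as $|\hat w|\le\Lambda$, equations \eqref{eq:ito} and \eqref{eq:pathwise} show that $\hat w$ satisfies the integral form of the differential equation with error at most
\[
C\big(\sqrt{\tau_j/R}+\lambda/R\big)\le CC_1^{-1/2}.
\]
For large $C_1$, Gronwall's inequality keeps $\hat w$ as close as we wish to the solution with the same initial value on all of $[0,1]$. This proves \eqref{eq:observe}.

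\emph{Step 3: descent.} We prove for $j=J,J-1,\dots,0$ that, on the middle third $I_j'$ of $I_j$,
\begin{equation}\label{eq:descent}
R_j\le C\tau_j,\qquad\int_{I_j'}F_j^2\,dt\le C\tau_j^{2k_j+1}.
\end{equation}
Abbreviate $k=k_j$, $\ell=\ell_j$, $\tau=\tau_j$ and $F=F_j$. We first find an interval $I\supset I_j'$ and a weight $\psi_t$, equal to $1$ on $I_j'$, with
\begin{equation}\label{eq:small}
\int_I\psi_t^{2k}F^2\circ dz\le C\tau^{2k+1}.
\end{equation}

If $j=J$, take $\psi_t=1$ and $I=[0,t_*]$, where $t_*\in[\frac12,2]$ is a time given by $\cE$. The integral equals $w_s(t_*)\le\lambda^s\le\tau^{2k+1}$.

If $j<J$, take $I=I_j$ and $\psi_t=\psi((z_t-z_{t_j})/\ell)$. By \eqref{eq:pathwise}, $z_t-z_{t_j}=t-t_j+O(\sqrt\eps\,\ell)$ on $I$. Hence $\psi_t=1$ on $I_j'$, and $z_t$ lies outside the support of $\chi_j$ when $t$ is within $\ell/20$ of an end of $I$. Integrating by parts $n_j$ times gives
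\[
\int_I\chi_j(z)F^2\circ dz=(-1)^{n_j}\int_I\chi_j^{(n_j)}(z)F_{j+1}\circ dz .
\]
By induction, $R_{j+1}\le C\tau_{j+1}$ on $I$. The integrand $H=\ell^{n_j}\chi_j^{(n_j)}F_{j+1}$ therefore satisfies $|H|\le C\tau_{j+1}^{k_{j+1}}$ and $|g_1H|\le C\tau_{j+1}^{k_{j+1}-1}$. Since $\lambda\le\tau\le\tau_{j+1}\le\ell$, equations \eqref{eq:ito} and \eqref{eq:pathwise} bound the right side by
\[
C\ell^{1-n_j}\tau_{j+1}^{k_{j+1}}=C\eps^{\kappa k_{j+1}}\ell^{2k+1}\le C\tau^{2k+1}.
\]
The last step uses $\kappa k_{j+1}\ge2k+1$. This proves \eqref{eq:small}.

In both cases, put
\[
Y=\int_I\psi_t^{2k}F^2\,dt,\qquad M=\max\big(\tau,\ \max_{t\in I}\psi_tR_j(t)\big),
\]
and expand \eqref{eq:small} by \eqref{eq:ito}. The last term of \eqref{eq:ito} has two parts. Differentiating the weight, which is needed only if $j<J$, contributes at most $C\lambda\tau_{j+1}M^{2k-1}$. Differentiating $F^2$ contributes at most $C\lambda\ell M^{2k-1}$, and it contributes nothing if $j=0$, because $g_1w_1=0$. By \eqref{eq:relations}, both parts are at most $C\tau M^{2k}$. Since $\psi_t^{2k}F^2\le M^{2k}$, estimate \eqref{eq:pathwise} gives
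\[
Y\le C\tau M^{2k}+C(\tau M^{2k}Y)^{1/2},\qquad\text{and hence}\qquad Y\le C\tau M^{2k}.
\]

Suppose that $M>C_1\tau$, and let the maximum be attained at $t^\circ$. Then $R=R_j(t^\circ)\ge M$. Also $R=o(\ell)$, by Step 1 if $j=J$ and by $R\le C\tau_{j+1}$ otherwise. If $j=J$, apply \eqref{eq:observe} in a direction for which the interval fits in $I$. If $j<J$, both directions fit; go forward when $z_{t^\circ}-z_{t_j}\le\ell/2$ and backward otherwise. In every case $\psi_t\ge\psi_{t^\circ}$ on $\Delta$, so
\[
Y\ge c_1\psi_{t^\circ}^{2k}R^{2k+1}\ge c_1M^{2k+1}.
\]
It follows that $M\le C\tau$ and $Y\le C\tau^{2k+1}$, which proves \eqref{eq:descent}.

\emph{Step 4: contradiction.} Apply It\^o's formula to $w_1^2$ on $I_0'=[t',t'']$. By \eqref{eq:pathwise} and \eqref{eq:descent},
\[
\tfrac13\lambda\ell_0=w_1(t'')^2-w_1(t')^2-2\int_{I_0'}w_1\,dw_1\le C\tau_0^2 .
\]
Thus $\lambda\le C\eps\tau_0\le C\delta\lambda$, which is false when $\delta$ is small.
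\end{proof}

\begin{theorem}\label{thm:lower}
For the system \eqref{eq:chain} and any $s\ge s_J$,
\[
V^\lambda(x_*)-V^0(x_*)\ge c\lambda^{1/(2+J(1-\kappa))}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:girsanov} at the stopping time $\mathsf T$. Since $q=1/2$ and $|z|\le\lambda$ on the target,
\begin{equation}\label{eq:hit}
\Psi^\lambda(x_*)\le e^{1-1/\lambda}\,\PP^+(X\text{ hits }\cT_\lambda).
\end{equation}
Under $\PP^+$, $z_t$ equals $t-1$ plus $\sqrt\lambda$ times a Brownian motion. A hit at a time outside $[\frac12,2]$ therefore has probability at most $Ce^{-c/\lambda}$. A hit during $[\frac12,2]$ implies the event $\cE$ of Proposition~\ref{prop:chain}.
\end{proof}

For $J=0$, \eqref{eq:chain} is the Martinet system. For $J=1$ it has ten states and $s_1=19$, and its error is already at least $c\lambda^{0.39}$.

\subsection{The Logarithmic Law and Its Consequences}

\begin{theorem}\label{thm:main}
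For every $s\ge3$, the exponent of Definition~\ref{def:theta} satisfies
\[
\kappa\log s+\tfrac45\ \le\ \frac1{\theta_s}\ \le\ 4+\kappa\log(2s-1)\ \le\ \kappa\log s+5 .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $r=2/\kappa>5$. Equation \eqref{eq:kappa} says that $\nu=\kappa\log r$. From $s_0=3$ and $s_{j+1}\le rs_j+3$ we get $s_j\le4r^j$. Choose $J$ with $s_J\le s<s_{J+1}$. Then $(J+1)\nu>\kappa\log(s/4)$, and Theorem~\ref{thm:lower} gives
\[
1/\theta_s\ge2+J\nu>\kappa\log s+1+\kappa-\kappa\log4>\kappa\log s+\tfrac45 .\qedhere
\]
\end{proof}

The same estimates quantify the Varadhan--L\'eandre formula.

\begin{corollary}\label{cor:heat}
Let Assumption~\ref{ass:main} hold with $q=1/2$. For $x\in K$ and small $t$,
\[
-t\log p_t(x,0)-\tfrac12d(x,0)^2\le Ct^{1/(4+\kappa\log(2s-1))}.
\]
For each $s\ge3$ there is a system \eqref{eq:chain} with $s_J\le s$ for which the left side at $x_*$ is at least $ct^{1/(\kappa\log s+4/5)}$.
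\end{corollary}

\begin{proof}
Put $\lambda=t$, so that $p_t$ is the density of the killed process $X$ at time $1$. Let $\eps$ be as in Section~\ref{sec:analysis}. Traverse a shortest path from $x$ to $0$ at constant speed in time $1-C_3\eps$. Its energy is $\frac12d(x,0)^2+O(\eps)$. The constants in Proposition~\ref{prop:track} do not depend on $C_3$, so $T'\le1-2\eps$ if $C_3$ is large. Use that proposition on $[0,T']$, Lemma~\ref{lem:short} on $[T',1-\lambda]$, and the density bound in (H2) with $r=\lambda$ on $[1-\lambda,1]$. This proves the first claim.

The fields in \eqref{eq:chain} are divergence free. By (H4), (H1) and \eqref{eq:girsanov},
\[
p_\lambda(x_*,0)\le\lambda^{-C}\,\PP\big(X_{1+\lambda}\in B(0,\lambda)\big)\le\lambda^{-C}e^{-1/(2\lambda)}\,\PP^+(\cE).
\]
Now apply Proposition~\ref{prop:chain}, with $J$ chosen as in Theorem~\ref{thm:main}.
\end{proof}

The SOS programs of \cite{LHB} return a polynomial lower bound $\Psi_l$ for the desirability, normalized by $\Psi_l(0)=1$, and certify the cost $-\lambda\log\Psi_l$. Reducing $\lambda$ forces the degree up, so the examples also limit the accuracy at a given degree.

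\begin{corollary}\label{cor:sos}
For the system \eqref{eq:chain} there are $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, and let $\Psi_l$ be a polynomial of degree $D$ with $\Psi_l(0)=1$ and $0\le\Psi_l\le\Psi^\lambda$ on $\Omega\setminus\cT_\lambda$. Then
\[
-\lambda\log\Psi_l(x_*)-V^0(x_*)\ge cD^{-1/(2+J(1-\kappa))}.
\]
\end{corollary}

\begin{proof}
The argument for \eqref{eq:hit} gives $\Psi^\lambda\le e^{1-1/(2\lambda)}$ on the segment $-1\le z\le-\frac12$ of the $z$-axis. Chebyshev's bound on the growth of a polynomial outside an interval yields $1=\Psi_l(0)\le6^De^{1-1/(2\lambda)}$. Thus $\lambda\ge c/D$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{A System with Drift}

The absence of drift cannot be dropped from Theorem~\ref{thm:upper}. A drift is known to produce exponentially small heat kernels \cite{BAL} and discontinuous optimal costs \cite{AL}, even when the control fields satisfy the rank condition. The next example uses the same mechanism.

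\begin{proposition}\label{prop:drift}
Consider $\dot z=u_1$, $\dot y=u_2$, $\dot w=y^2+y^4u_1$, whose control fields satisfy the rank condition with $s=5$. Define $V^0$ and $V^\lambda$ as before, with the drift included, with $q=1/2$, and with a large ball for $\Omega$. At $x_*=(-1,0,0)$,
\[
\liminf_{\lambda\to0}V^\lambda(x_*)>V^0(x_*)=1 .
\]
\end{proposition}

\begin{proof}
The $z$-axis is again optimal, and \eqref{eq:hit} still holds. It suffices to find a fixed $\eps>0$ such that, for all small $\lambda$, a hit at a time $t_*\in[\frac12,2]$ has $\PP^+$-probability at most $e^{-\eps/\lambda}$. Suppose that this bound fails. Step 1 of Proposition~\ref{prop:chain} then gives a path with such a hit on which \eqref{eq:pathwise} holds on $[0,2]$, with $\eps$ in place of $\tau_j$, with $y$ in place of $w_1$, and for $H=1,y,y^4$. In particular $|y|\le C\sqrt\eps$.

Put $Y=\lambda^5+\int_0^{t_*}y^2dt$, which is at most $1$ for small $\eps$. It\^o's formula gives $|y_t^2-\lambda t|\le C\sqrt Y$ for $t\le t_*$. Since $|y_{t_*}|\le\lambda^5$, we get $Y\ge c\lambda^2$, and then $y_t^2\le C\sqrt Y$ on $[0,t_*]$. From $w_{t_*}\le\lambda^5$ and \eqref{eq:pathwise},
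\[
Y\le2\lambda^5+\Big|\int_0^{t_*}y^4\,(dz-dt)\Big|\le C\lambda^5+C\sqrt\eps\,Y^{5/4}.
\]
For small $\eps$ this gives $Y\le C\lambda^5$, which contradicts $Y\ge c\lambda^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For driftless systems satisfying Assumption~\ref{ass:main}, the linearly solvable approximation always converges at a power rate, and the reciprocal of the worst exponent is $\kappa\log s$ up to a bounded term. The same constant arises in the correction scheme and in the examples because a repair at bracket length $k$ leaves a quadratic error at lengths $2k$ and above.

Several questions remain. The exact values of $\theta_s$ are not determined here, and the constants $C$ depend on the system in a way that we have not quantified. The results compare optimal values, and they do not bound the cost of applying the linearly solvable feedback with the noise switched off. Running costs that vanish at the origin, as in \cite{LHB}, are not covered. Finally, Proposition~\ref{prop:drift} shows that a theory for systems with drift needs a stronger controllability hypothesis or a larger target.

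\end{document}
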